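\documentclass{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{parskip,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\risk}{\mathcal{R}_M}
\newcommand{\Bayes}{\mathsf{Bayes}}
\newcommand{\Gap}{\mathsf{Gap}}
\newcommand{\Sh}{\widehat\Sigma}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\bB}{\beta^{\mathsf B}}
\newcommand{\vml}{\bar v^{\mathsf{ML}}}

\title{Scaling Laws in Linear Regression beyond the Overfitting Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider an $M$-dimensional sketched linear model trained by multi-pass stochastic gradient descent (SGD) on $N$ samples, where the covariance and the signal have power-law spectra of degrees $a>b>1$. Its test error is smallest after roughly $N^{a/b}$ steps and grows afterwards. We ask what the later, overfitted iterates are worth, and find that they contain what is missing for exact Bayes optimality. An average of the iterates with Mittag-Leffler weights of index $b/a$ attains the Bayes risk with leading constant one, while every single iterate misses it by a constant factor. Up to an SGD fluctuation that vanishes with the stepsize, the best average exceeds the Bayes risk by
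\[
\Theta\big(N^{2/b-1}/\min\{M,N\}+N\,T^{-(2b-1)/a}\big),
\]
where $T$ is the sum of the stepsizes. Thus, once the data are exhausted, the exponent of model size changes from $b-1$ to $1$, and that of training time from $(b-1)/a$ to $(2b-1)/a$. No algorithm that fits the model from the sketched samples alone can improve the first term. When $b>a$, no average of the iterates is Bayes optimal.
\end{abstract}

\section{Introduction}

Neural scaling laws describe the test error as an irreducible term plus one power of the model size and one power of the amount of training \citep{kaplan2020,hoffmann2022}. When the dataset is fixed and has to be reused, this description eventually fails: further passes lose their value and then cause overfitting \citep{muennighoff2023}. The relevant questions become how low the error can go with unlimited computation, and how quickly this limit is approached \citep{kim2025}.

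\citet{lin2025} analyzed data reuse in sketched linear regression. Let the covariance have eigenvalues of order $j^{-a}$, and let the $j$-th eigendirection carry signal of order $j^{-b}$, with $a>b>1$. For an $M$-dimensional model trained by multi-pass SGD on $N$ samples with total stepsize $T\lesssim N^{a/b}$, they proved that the excess test error is
\begin{equation}\label{eq:old}
\Theta\big(M^{1-b}+T^{(1-b)/a}\big).
\end{equation}
At $M\eqsim N^{1/b}$ and $T\eqsim N^{a/b}$ the error reaches the order $N^{(1-b)/b}$. We call this the \emph{overfitting point}. If both $M$ and $T$ grow further, the error increases like $\min\{M,T^{1/a}\}/N$.

One might conclude that computation past this point is wasted. But the bounds concern one iterate at a time, and they hold up to constants, so they cannot tell whether the best iterate has extracted all the information in the data. The model comes with a prior, and hence with an exact benchmark, the Bayes risk. We therefore ask: \emph{do the overfitted iterates contain the Bayes estimator, and what scaling law governs the approach to it?}

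\paragraph{Contributions.}
We answer both parts in the Gaussian model that \citet{lin2025} use in their simulations. The SGD run is left unchanged, and only its output is replaced by a weighted average of the iterates. For $a>b$ and explicit heavy-tailed weights, the expected test error past the overfitting point is
\begin{equation}\label{eq:new}
\sigma^2+\Bayes+\Theta\Big(\frac{N^{2/b-1}}{\min\{M,N\}}\Big)+\Theta\Big(\frac{N}{T^{(2b-1)/a}}\Big),
\end{equation}
provided the stepsize is small enough (Corollary~\ref{cor:law}). Here $\sigma^2$ is the noise variance, and $\Bayes$ is the smallest excess error of any estimator with access to the unsketched data. The last two terms are $o(\Bayes)$ as soon as $M\gg N^{1/b}$ and $T\gg N^{a/b}$.

Both terms are sharp. The last one is a lower bound for every average of the iterates, so overfitting is \emph{necessary} for an average to be Bayes optimal. The other is a lower bound for every algorithm, linear or not, that fits the model from the sketched samples (Theorem~\ref{thm:info}). Averaged SGD is therefore optimal in its leading constant, and also in the order of the next term. Finally, Bayes optimality by averaging is possible exactly when $b\le a$. This is the same boundary at which data reuse stops improving the rate.

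\paragraph{Notation.}
The symbols $\lesssim,\gtrsim,\eqsim,O,\Theta$ hide constants that depend only on $(a,b,\sigma)$ and on the constants in Assumption~\ref{ass}. The symbol $\widetilde\Theta$ also hides logarithms. We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\|v\|_A^2=v^\top Av$, and $\mu_j(A)$ for the $j$-th largest eigenvalue of $A$. A scalar added to a matrix stands for that multiple of the identity.

\section{Setup}

Let $(x_n,y_n)_{n=1}^N$ be samples from an infinite-dimensional linear model. A sketch $S$ with $M$ rows and independent $\mathcal N(0,1/M)$ entries produces the features $z_n=Sx_n$. The test error of $v\in\R^M$ is $\risk(v)=\E_{x,y}(\langle v,Sx\rangle-y)^2$. We run the algorithm of \citet{lin2025}: starting from $v_0=0$,
\begin{equation}\label{eq:sgd}
v_t=v_{t-1}+\widehat\gamma_t\,z_{i_t}\big(y_{i_t}-\langle z_{i_t},v_{t-1}\rangle\big),\qquad t=1,\dots,L,
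\end{equation}
with independent uniform indices $i_t\in[N]$. The stepsizes decay geometrically and are scaled down if some feature vector is unusually long:
\[
\gamma_t=\gamma\,2^{-\lfloor t\log_2(L)/L\rfloor},\qquad
\widehat\gamma_t=\gamma_t\min\Big\{1,\frac1{4\gamma\max_n\|z_n\|^2}\Big\}.
\]
Put $T_t=\sum_{s\le t}\gamma_s$ and $T=T_L\eqsim\gamma L/\log L$. An \emph{average} is a vector $\bar v=\sum_{t=0}^L\omega_tv_t$ whose weights are deterministic, nonnegative, and sum to one. Early stopping, tail averaging and exponential moving averages are special cases.

\paragraph{Risk decomposition.}
Let $H$ be the covariance of $x$, let $w^*$ be the true parameter, and let $w^{\mathsf B}$ be its posterior mean given the unsketched samples. The error $w^*-w^{\mathsf B}$ is orthogonal to every function of the samples, the sketch and the indices. Hence every estimator $v$ satisfies
\begin{equation}\label{eq:decomp}
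\E\,\risk(v)=\sigma^2+\underbrace{\E\|w^{\mathsf B}-w^*\|_H^2}_{\Bayes}+\underbrace{\E\|S^\top v-w^{\mathsf B}\|_H^2}_{\Gap(v)}.
\end{equation}
Expectations are over all randomness, including $w^*$ and $S$. Only $\Gap$ depends on the model size and on the algorithm.

\section{Main results}

\begin{assumption}\label{ass}
For some $a,b>1$ and $\sigma>0$, the following hold.
\begin{enumerate}
\item[(A)] \textbf{Design.} $x\sim\mathcal N(0,H)$, and the eigenvalues of $H$ satisfy $\lambda_j\eqsim j^{-a}$.
\item[(B)] \textbf{Noise.} $y=\langle x,w^*\rangle+\epsilon$, with independent $\epsilon\sim\mathcal N(0,\sigma^2)$.
\item[(C)] \textbf{Prior.} $w^*\sim\mathcal N(0,H^{\alpha-1})$, where $\alpha=b/a$.
\end{enumerate}
\end{assumption}

The signal in direction $j$ is then $\lambda_j^\alpha\eqsim j^{-b}$. \citet{lin2025} need this relation only up to constants. We fix the prior exactly because we study the exact Bayes risk. Rescaling the prior is equivalent to rescaling $\sigma$. Two dimensions appear throughout:
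\[
k=(N/\sigma^2)^{1/b},\qquad D=T^{1/a}.
\]
The first counts the directions in which the signal exceeds the sampling noise. The second counts the directions that SGD has had time to fit. The overfitting point is $M\eqsim D\eqsim k$.

For $\alpha<1$, let $\Pi$ be the law of $k^{-a}U$, where $U$ has the density
\begin{equation}\label{eq:density}
\frac{\sin\pi\alpha}{\pi}\cdot\frac{u^{\alpha-1}}{1+2u^\alpha\cos\pi\alpha+u^{2\alpha}},\qquad u>0.
\end{equation}
For $\alpha=1$, take $U=1$. The \emph{Mittag-Leffler average} $\vml$ has the weights
\begin{equation}\label{eq:weights}
\omega_t=p_t-p_{t+1}\ \ (t<L),\qquad \omega_L=p_L,\qquad\text{where } p_t=\int\prod_{s\le t}\frac1{1+\gamma_s\rho}\,\Pi(d\rho).
\end{equation}
As the stepsizes shrink with $T_t$ fixed, $p_t$ tends to $E_\alpha(-\sigma^2T_t^\alpha/N)$, where $E_\alpha$ is the Mittag-Leffler function \citep{pillai1990}. The weights depend only on $\alpha$, $\sigma^2/N$ and the stepsizes, and the average can be kept in one extra vector.

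\begin{theorem}[Gap bounds for averages of multi-pass SGD]\label{thm:main}
Under Assumption~\ref{ass}, there are constants $c,N_0>0$ such that the following hold whenever $N\ge N_0$, $\gamma\le c/\log N$ and $k\le D\le c\min\{M,N\}$.
\begin{enumerate}
\item The Bayes risk satisfies
\[
\Bayes=\big(1+O(\sqrt{k/N})\big)\sum_j\frac{1}{\lambda_j^{-\alpha}+N/\sigma^2}\eqsim\frac kN.
\]
\item If $b\le a$, then
\[
\Gap(\vml)\lesssim\frac kN\Big[\frac{k}{\min\{M,N\}}+\Big(\frac kD\Big)^{2b-1}\Big]+\gamma\log N\cdot k^{1-a}.
\]
\item If $b<a$, then every average $\bar v$ and every single iterate $v_t$ satisfy
\[
\Gap(\bar v)\gtrsim\frac kN\Big[\frac{k}{\min\{M,N\}}+\Big(\frac kD\Big)^{2b-1}\Big],\qquad \Gap(v_t)\gtrsim\frac kN.
\]
\item If $b>a$, then every average satisfies $\Gap(\bar v)\gtrsim k/N$.
\end{enumerate}
\end{theorem}

The first term of the lower bound in part~3 is not specific to SGD.

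\begin{theorem}[A lower bound for all algorithms]\label{thm:info}
Let Assumption~\ref{ass} hold, $N\ge N_0$ and $M\ge k$. Let $v\in\R^M$ be any measurable, possibly randomized, function of $(z_n,y_n)_{n=1}^N$. It may depend on $H$, the prior and $\sigma$, but it has no other access to $S$. Then $\Gap(v)\gtrsim k^2/(NM)$. If $a\ne b$, then
\[
\Gap(v)\gtrsim\frac{k^2}{N\min\{M,N\}}.
\]
\end{theorem}

The proofs are in Appendices~\ref{app:main} and~\ref{app:info}.

\paragraph{Comparison with \citet{lin2025}.}
Their bounds give a gap of $O(\Bayes)$ for the iterate at the overfitting point. Part~3 shows that no stopping time does better, and part~2 shows that averaging does better by a polynomial factor. When $D\gg k$, the last iterate has about $D/k$ times the Bayes risk. The Mittag-Leffler average of the same run has $1+o(1)$ times the Bayes risk.

\paragraph{The fluctuation error and the range of $D$.}
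The last term in part~2 comes from the random indices. It is at most of order $k^{b-a}\,\Bayes$, so for $a>b$ it does not affect the leading constant even at the largest allowed stepsize. For $a=b$, it suffices that $\gamma\log N\to0$. The upper limit on $D$ costs nothing when $a>b$. Since $2b-1>1$, the bracket in part~2 already matches Theorem~\ref{thm:info} at $D\eqsim\min\{M,N\}$.

\paragraph{The threshold $b=a$.}
The Bayes estimator leaves unfitted approximately a fraction $1/(1+(k^a\lambda)^\alpha)$ of the direction with eigenvalue $\lambda$. An iterate leaves about $e^{-T_t\lambda}$. The first function is a mixture of the second exactly when $\alpha\le1$. For $\alpha<1$ the mixing law has infinite mean, which is why late iterates are needed.

\subsection{Scaling laws past the overfitting point}

\begin{corollary}[Scaling law for the best average]\label{cor:law}
In the setting of Theorem~\ref{thm:main}, let $a>b$ and $\gamma\log N\lesssim k^{a+1-b}/\min\{M,N\}$. Then both $\E\,\risk(\vml)$ and the minimum of $\E\,\risk(\bar v)$ over all averages are given by~\eqref{eq:new}.
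\end{corollary}

The extra stepsize condition is automatic when $a+1\ge2b$. This includes the values $(a,b)=(2,1.5)$ simulated by \citet{lin2025}.

\paragraph{The exponents change.}
It is tempting to add the two terms of~\eqref{eq:old} to the statistical error and extrapolate. Corollary~\ref{cor:law} shows that this misstates the returns to computation. Training time enters with exponent $(2b-1)/a$, more than twice its earlier value. Model size enters with exponent one for all $a>b>1$, until it saturates at $M\eqsim N$. For $b<2$ and $k\ll M\le N$, the cost of a finite model is much smaller than its approximation error $M^{1-b}$, because the Bayes estimator also misses most of the discarded signal.

\paragraph{Optimal compute allocation.}
Suppose we want an excess error of $(1+\varepsilon)\Bayes$, where $\varepsilon$ is small but $\varepsilon\gg\max\{k/N,k^{b-a}\}$. Taking $\gamma\eqsim1/\log N$, the necessary and sufficient orders are $M\eqsim k/\varepsilon$ and $D\eqsim k\varepsilon^{-1/(2b-1)}$. The compute is therefore
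\[
ML=\widetilde\Theta\big(N^{(a+1)/b}\,\varepsilon^{-1-a/(2b-1)}\big).
\]

\subsection{Leading constants}

\begin{corollary}[Averaging versus early stopping]\label{cor:const}
Let Assumption~\ref{ass} hold with $\lambda_j=j^{-a}$ and $a>b$. Let $N\to\infty$ with $M/k\to\infty$, $\gamma\le c/\log N$ and $D\le c\min\{M,N\}$. If $D/k\to\infty$, then
\[
k^{b-1}\big(\E\,\risk(\vml)-\sigma^2\big)\to\frac{\pi/b}{\sin(\pi/b)}=\lim k^{b-1}\,\Bayes.
\]
If instead $T/k^a\to K\in(0,\infty)$, then the last iterate satisfies
\[
k^{b-1}\big(\E\,\risk(v_L)-\sigma^2\big)\to\frac1a\,\Gamma\Big(\frac{b-1}a\Big)(2K)^{(1-b)/a}+(2-2^{1/a})\,\Gamma\Big(1-\frac1a\Big)K^{1/a}.
\]
\end{corollary}

With the best $K$, the ratio of the second limit to the first is about $1.048$ at $(a,b)=(2,1.5)$, and it tends to $4/\pi$ for $b=2$ and $a\to\infty$. Early stopping needs about $15\%$ and $62\%$ more samples, respectively, to make up the difference.

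\section{Proof Overview}

The upper bound does not compute the two risks and subtract them. By~\eqref{eq:decomp}, the gap is a squared distance between two estimators, so first-order perturbation bounds already give its correct order. We compare both estimators with the Bayes rule of a Gaussian sequence model. A formula of \citet{kato1960} writes that rule as a $\Pi$-mixture of ridge rules, and a ridge estimator is a geometric average of gradient descent iterates \citep{neu2018}. It therefore suffices to perturb resolvents. The sketch acts as a sample covariance of $H$ with $M$ samples, which explains the symmetric roles of $M$ and $N$. The errors are integrable against the heavy tail of $\Pi$ because $b>1$.

For the lower bound in $T$, note that any average fits a direction $j\ge D$ by a fraction proportional to $j^{-a}$. The Bayes estimator fits it by a fraction of order $(k/j)^b$. These two profiles cannot agree on two well-separated blocks of indices of order $D$. The mismatch costs $D(k/D)^{2b}/N$.

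For Theorem~\ref{thm:info}, we mix two coordinates of order $k$ in the features, the parameter and the sketch at once, in a way that leaves the sketched samples unchanged. The learner cannot notice this transformation, but the Bayes prediction changes under it. One version preserves the law of the features and has Fisher information of order $M$. Another preserves the law of the sketch and has Fisher information of order $N$. Each of about $k^2$ pairs of coordinates then contributes $1/(N\min\{M,N\})$ to the gap. The argument is in the spirit of the van Trees inequality \citep{gill1995} and its equivariant versions for principal subspaces \citep{wahl2021}.

\section{Related Works}

\paragraph{Empirical scaling laws.}
\citet{muennighoff2023} fit a law in which repeated tokens lose value. \citet{kim2025} study the limiting loss on a fixed corpus under tuned regularization and ensembling. They report a model-size exponent close to one, much larger than in one-pass training. Our model is far simpler than theirs, but Corollary~\ref{cor:law} displays the same change of exponent.

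\paragraph{Theoretical studies of scaling laws.}
Power-law models with random features were analyzed by \citet{bordelon2024,paquette2024,lin2024}. \citet{pillaud2018} showed that several passes give optimal rates on hard problems, \citet{lin2025} added the sketch, and \citet{chen2026} added mini-batch schedules. These three multi-pass results hold up to constant or logarithmic factors. \citet{yan2025} measure repeated data in units of fresh data. \citet{yang2026} use dynamical mean-field theory to study late-time overfitting, stopping and ensembles. We are not aware of an earlier result in this line that attains the Bayes constant for $a>b$ or determines the distance to it. Corrections of order $1/M$ are known for particular estimators \citep{bahri2021,defilippis2024}. Theorem~\ref{thm:info} shows that no use of the sketched samples avoids them.

\paragraph{Averaging as regularization.}
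\citet{neu2018} relate geometric averaging to ridge regression, and \citet{wu2020avg} extend this to other optimizers and penalties. For an isotropic prior ($a=b$), ridge regression on the unsketched data is the Bayes estimator, and optimally stopped gradient flow is within a constant of it \citep{ali2019}. For other priors, the optimal quadratic penalty is the inverse prior covariance \citep{wuxu2020}, which our learner does not have. A recent preprint \citep{ensemble2026} shows that combinations of checkpoints can strictly beat both ridge regression and early stopping under a block covariance structure. The density~\eqref{eq:density} and its link with the Mittag-Leffler law are classical \citep{lamperti1958,pillai1990}. We borrow two tools from the multi-pass literature: covariance replacement \citep{pillaud2018}, and the observation of \citet{lin2025} that the expected gradient descent filter commutes with the population covariance.

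\section{Conclusion}

In the regime where data reuse improves the scaling law, a single run of multi-pass SGD also contains an asymptotically Bayes optimal predictor. Recovering it by averaging requires training past the overfitting point, where the returns to model size and training time follow new exponents.

The analysis has limitations. The gain in total excess error over the best iterate is a constant factor; it is the gap to the Bayes risk that improves polynomially. We use Gaussian data and an exactly aligned prior, and the weights need $b/a$ and the noise level. The lower bound in $T$ covers nonnegative weights only, so extrapolation or momentum may be faster. We have no lower bound that matches the fluctuation term.

\appendix

\section{Preliminary}

\subsection{Additional notation and a good event}

We work in the eigenbasis of $H$. Let $\beta=H^{1/2}w^*\sim\mathcal N(0,\Lambda)$, where $\Lambda=H^\alpha$ has diagonal entries $\Lambda_j\eqsim j^{-b}$, and let $\bB=H^{1/2}w^{\mathsf B}$. Write the data matrix as $ZH^{1/2}$, where $Z$ has independent standard Gaussian columns $\xi_j\in\R^N$. The label vector is $y=Z\beta+\epsilon$. Define
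\begin{gather*}
C=Z^\top Z/N,\qquad \eta=Z^\top\epsilon/N,\qquad B=SH^{1/2},\qquad G=B^\top B,\\
\Sigma=BB^\top,\qquad \Sh=BCB^\top,\qquad \widehat m=BZ^\top y/N=BC\beta+B\eta,\qquad \widehat v_\rho=(\Sh+\rho)^{-1}\widehat m.
\end{gather*}
The arrays $C$ and $\eta$ are used only entrywise, or next to Hilbert--Schmidt operators and $\ell_2$ vectors that are independent of them, so all series converge in $L^2$. We have $\Gap(v)=\E\|B^\top v-\bB\|^2$. Note that $G$ is a sample covariance of $M$ draws from $\mathcal N(0,H)$.

Put $r_\rho(x)=x/(x+\rho)$ and $\rho_*=\sigma^2/N=k^{-b}$. The sequence-model rule is
\[
\beta^\circ=f_*(H)(\beta+\eta),\qquad f_*(x)=\frac{x^\alpha}{x^\alpha+\rho_*},\qquad f_*(\lambda_j)\eqsim\min\{1,(k/j)^b\}.
\]
The $\eta_j$ are centered, uncorrelated, independent of $\beta$, and have variance $\rho_*$. Splitting sums at $j=d$ gives, for every $\rho>0$ and $d=\rho^{-1/a}$,
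\begin{equation}\label{eq:sums}
\sum_jr_\rho(\lambda_j)\lesssim d,\qquad\text{and, if $b\le a$,}\qquad\sum_j\Lambda_j\big(1-r_\rho(\lambda_j)\big)\lesssim d^{1-b}.
\end{equation}

In all statements that involve $T$, we assume $N\ge N_0$, $M\ge k$, $1\le D\le c\min\{M,N\}$ and $\gamma\le c/\log N$. Let $\kappa$ be a large constant times $\log N$, and let $\Ev$ be the event on which
\begin{itemize}
\item[(E1)] $\mu_j(\Sigma)\lesssim j^{-a}$ for all $j$, and $G+1/T\succeq\frac12(H+1/T)$;
\item[(E2)] $\frac12(\Sigma+1/T)\preceq\Sh+1/T\preceq\frac32(\Sigma+1/T)$;
\item[(E3)] $z_n^\top(I+s\Sigma)^{-1}z_n\le\kappa(1+s)^{1/a-1}$ for all $n\le N$ and $s\in[0,T]$.
\end{itemize}
The matrix inequalities remain true when $1/T$ is replaced by any $\rho\ge1/T$. We claim that
\begin{equation}\label{eq:bad}
\Prob(\Ev^c)\le N^{-4a-b-5}.
\end{equation}
By Lemmas~\ref{lem:known}(a) and~\ref{lem:cov}(a), (E1) fails with probability $e^{-\Omega(M)}$. Given a sketch satisfying (E1), we have $\tr r_\rho(\Sigma)\lesssim\rho^{-1/a}$, so (E2) fails with probability $e^{-\Omega(N)}$. The left side of (E3) is the squared norm of a Gaussian vector and has mean $O((1+s)^{1/a-1})$. It exceeds $t$ times its mean with probability at most $2e^{-\Omega(t)}$. A union bound over $n$ and $s\in\{0,1,2,4,\dots\}\cap[0,T]$, with monotonicity in $s$, proves~\eqref{eq:bad}.

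We choose $c$ so that $\gamma\kappa$ is a small constant. Then $\widehat\gamma_t=\gamma_t$ on $\Ev$, by (E3) with $s=0$. On any event, the linear part of each SGD step is a contraction, so $\|v_t\|\le T\max_n\|z_n\||y_n|$. As $\tr G$, $\|z_n\|$ and $y_n$ have bounded moments, every average satisfies $\E\|B^\top\bar v\|^4\lesssim NT^4\le N^{4a+1}$. Also $\beta$, $\bB$ and $\beta^\circ$ have bounded fourth moments. By Cauchy--Schwarz, $\Ev^c$ contributes $O(N^{-2})$ to the mean squared distance between any two of these vectors. We write $\|X\|_\Ev=(\E[1_\Ev\|X\|^2])^{1/2}$.

\subsection{Proof of Theorem~\ref{thm:main} and the corollaries}\label{app:main}

\paragraph{Part 1.}
A coordinatewise computation gives $\E\|\beta^\circ-\beta\|^2=\rho_*\sum_jf_*(\lambda_j)\eqsim k/N$, which is the sum in the statement. Lemma~\ref{lem:seq}(a) and the triangle inequality in $L^2$ finish the proof.

\paragraph{Part 2.}
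Let $\theta_t=\theta_{t-1}+\gamma_t(\widehat m-\Sh\theta_{t-1})$, $\theta_0=0$, be the gradient descent iterates, and let $\bar\theta$ be their average with the weights~\eqref{eq:weights}. A superscript $\rho$ indicates that $\Pi$ is replaced by a point mass at $\rho$. Thus $\vml=\int\bar v^\rho\,\Pi(d\rho)$, and likewise for $\bar\theta$. Summation by parts gives $\bar\theta^\rho=\sum_{t\ge1}p^\rho_t(\theta_t-\theta_{t-1})=g_\rho(\Sh)\widehat m$, where
\begin{equation}\label{eq:g}
g_\rho(x)=\sum_{t=1}^L\gamma_tp_t^\rho\prod_{s<t}(1-\gamma_sx)=\frac{1-q_L(x)}{x+\rho},\qquad q_t(x)=\prod_{s\le t}\frac{1-\gamma_sx}{1+\gamma_s\rho}.
\end{equation}
Indeed, the $t$-th summand equals $(q_{t-1}-q_t)/(x+\rho)$.

Put $\rho'=\max\{\rho,1/T\}$ and $f_T=\int r_{\rho'}\,\Pi(d\rho)$. Then $B^\top\vml-\bB=X_1+\dots+X_5$, with
\begin{gather*}
X_1=B^\top(\vml-\bar\theta),\qquad X_2=\int B^\top(\bar\theta^\rho-\widehat v_{\rho'})\,\Pi(d\rho),\qquad
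X_3=\int\big[B^\top\widehat v_{\rho'}-r_{\rho'}(H)(\beta+\eta)\big]\Pi(d\rho),\\
X_4=(f_T-f_*)(H)(\beta+\eta),\qquad X_5=\beta^\circ-\bB.
\end{gather*}
Lemma~\ref{lem:fluct} gives $\|X_1\|_\Ev^2\lesssim\gamma\log N\cdot k^{1-a}+(k/N)^2$. Lemma~\ref{lem:seq}(a) gives $\|X_5\|_\Ev^2\lesssim(k/N)^2$.

\emph{The term $X_2$.} On $\Ev$, the spectrum of $\Sh$ lies in $[0,1/(4\gamma)]$. For $x$ in this interval, we claim that
\begin{equation}\label{eq:rem}
\Big|g_\rho(x)-\frac1{x+\rho'}\Big|\lesssim\min\{1,(T\rho)^{-2}\}\,\frac{T}{(1+Tx)^2}.
\end{equation}
If $\rho\ge1/T$, the left side is $q_L/(x+\rho)\le e^{-Tx}/(T\rho^2)$. If $\rho<1/T$ and $Tx\le1$, both terms lie in $[0,T]$. If $\rho<1/T$ and $Tx>1$, the left side is at most $e^{-Tx}/x+1/(Tx^2)$. This proves~\eqref{eq:rem}. By Lemma~\ref{lem:known}(b), $\int\min\{1,(T\rho)^{-2}\}\,\Pi(d\rho)\lesssim(k/D)^b$. Since $D^{1-b}\lesssim D/N$ for $D\ge k$, Lemma~\ref{lem:crude} yields
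\[
\|X_2\|_\Ev^2\lesssim\Big(\frac kD\Big)^{2b}\frac DN=\frac kN\Big(\frac kD\Big)^{2b-1}.
\]

\emph{The term $X_3$.} Let $V=(\rho')^{-1/a}/k$ with $\rho\sim\Pi$. By Lemma~\ref{lem:known}(b) and $D\ge k$, both $\Prob(V>t)$ and $\Prob(V<1/t)$ are $O(t^{-b})$ for $t\ge1$. As $b>1$, the means of $V$ and $V^{1-b/2}$ are bounded. Minkowski's inequality and Lemma~\ref{lem:seq}(b) give
\[
\|X_3\|_\Ev\lesssim\frac{k}{\sqrt{N\min\{M,N\}}}\,\E\big[V^{1-b/2}+V\big]\lesssim\frac{k}{\sqrt{N\min\{M,N\}}}.
\]

\emph{The term $X_4$.} By Lemma~\ref{lem:known}(b), $f_*-f_T=\int_{\rho<1/T}(r_\rho-r_{1/T})\,\Pi(d\rho)$. This is nonnegative, at most $f_*$, and at most a constant times $(k/D)^b(1-r_{1/T})$. Use the last bound for $j\le D$ and the bound $f_*$ for $j>D$. With~\eqref{eq:sums},
\[
\E\|X_4\|^2=\sum_j(f_*-f_T)^2(\lambda_j)\,(\Lambda_j+\rho_*)\lesssim\Big(\frac kD\Big)^{2b}\Big(D^{1-b}+\frac DN\Big)+\frac1N\sum_{j>D}\Big(\frac kj\Big)^{2b}\lesssim\frac kN\Big(\frac kD\Big)^{2b-1}.
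\]
Adding the five bounds and the contribution of $\Ev^c$ proves part~2.

\paragraph{Parts 3 and 4, and Corollary~\ref{cor:law}.}
Parts~3 and~4 follow from Lemma~\ref{lem:lower} and Theorem~\ref{thm:info}. The corollary follows from~\eqref{eq:decomp}, parts~2 and~3, and $k^b\eqsim N$. \qed

\paragraph{Proof of Corollary~\ref{cor:const}.}
The first claim follows from parts~1 and~2 and the identity $\int_0^\infty(1+u^b)^{-1}du=(\pi/b)/\sin(\pi/b)$.

For the second, Lemma~\ref{lem:fluct} gives $\|B^\top(v_L-\theta_L)\|_\Ev^2=o(k/N)$. Let $g(x)=(1-e^{-Tx})/x$. On $[0,1/(4\gamma)]$ we have $0\le e^{-Tx}-\prod_t(1-\gamma_tx)\le\gamma Tx^2e^{-Tx}$. By Lemma~\ref{lem:crude}, $\theta_L$ may be replaced by $g(\Sh)\widehat m$ at a squared cost of $O((\gamma/T)^2k/N)$.

The functions $s\mapsto(1+s)/(u+s)$, $u>1$, span a dense subspace of $C[0,\infty]$. Indeed, differentiating in $u$ at $u=1$ shows that a measure annihilating them annihilates every $(1+s)^{-m}$, $m\ge0$, and so is zero. The function $(1+s)^2[(1-e^{-s})/s-1/(1+s)]$ belongs to $C[0,\infty]$, and $1/((1+s)(u+s))$ is a linear combination of $1/(1+s)$ and $1/(u+s)$. Hence, for each $\varepsilon>0$, there is a finite combination $\widetilde g(x)=\sum_ic_i/(x+u_i/T)$, with $c_i$ and $u_i\ge1$ independent of $N$, such that $|g-\widetilde g|\le\varepsilon T/(1+Tx)^2$.

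Apply Lemma~\ref{lem:seq}(b) to each term of $\widetilde g$. Bound the remainder by Lemma~\ref{lem:crude} for the estimator, and by~\eqref{eq:sums} for the sequence model. Letting $N\to\infty$ and then $\varepsilon\to0$ gives
\[
\big\|B^\top v_L-(I-e^{-TH})(\beta+\eta)\big\|_\Ev^2=o(k/N).
\]
The event $\Ev^c$ is negligible as before. The second vector has mean squared distance $\sum_j[j^{-b}e^{-2T\lambda_j}+\rho_*(1-e^{-T\lambda_j})^2]$ from $\beta$. Multiplied by $k^{b-1}$, this converges to $\int_0^\infty[u^{-b}e^{-2Ku^{-a}}+(1-e^{-Ku^{-a}})^2]\,du$, which is the stated limit. \qed

\section{Comparison with the sequence model}

\begin{lemma}\label{lem:seq}
\textup{(a)} For $N\ge N_0$, $\E\|\bB-\beta^\circ\|^2\lesssim(k/N)^2$.

\textup{(b)} If $b\le a$, $\rho\ge1/T$ and $d=\rho^{-1/a}$, then
\[
\big\|B^\top\widehat v_\rho-r_\rho(H)(\beta+\eta)\big\|_\Ev^2\lesssim\frac{d}{\min\{M,N\}}\Big(d^{1-b}+\frac dN\Big).
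\]
\end{lemma}

\begin{proof}
\emph{The effect of the samples.} In this step, let $B$ be any fixed Hilbert--Schmidt operator with $d_B:=\tr r_\rho(\Sigma)\le c_0N$, where $c_0$ is from Lemma~\ref{lem:cov}. Put $W=(\Sigma+\rho)^{-1/2}B$ and $\Delta=W(C-I)W^\top$, so that $\|W\|_F^2=d_B$. Let $v=(\Sigma+\rho)^{-1}B(\beta+\eta)$ and $h=(I-r_\rho(G))\beta$. Then $B^\top v=r_\rho(G)(\beta+\eta)$, and
\[
(\Sh+\rho)(\widehat v_\rho-v)=B(C-I)h-(\Sh-\Sigma)(\Sigma+\rho)^{-1}B\eta.
\]
Multiplying by $(\Sigma+\rho)^{-1/2}$ gives $(I+\Delta)(\Sigma+\rho)^{1/2}(\widehat v_\rho-v)=W(C-I)h-\Delta W\eta$. When $\|\Delta\|\le1/2$, it follows that
\[
\|B^\top(\widehat v_\rho-v)\|\le2\|W(C-I)h\|+2\|\Delta\|\,\|W\eta\|.
\]
Lemma~\ref{lem:cov}(b) bounds the first term, and $\E\|h\|^2\le\rho\tr(\Lambda(G+\rho)^{-1})$. For the second, $\E[\|W\eta\|^2\mid Z]=\rho_*\tr(WCW^\top)$, and this trace has second moment at most $3d_B^2$. Cauchy--Schwarz and Lemma~\ref{lem:cov}(a) now yield
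\begin{equation}\label{eq:data}
\E\Big[1_{\|\Delta\|\le1/2}\big\|B^\top\widehat v_\rho-r_\rho(G)(\beta+\eta)\big\|^2\Big]\lesssim\frac{d_B}N\Big(\rho\tr\big(\Lambda(G+\rho)^{-1}\big)+\frac{d_B}N\Big).
\end{equation}

\emph{Part (a).} The posterior mean $\bB$ equals $B^\top\widehat v_\rho$ for $B=\Lambda^{1/2}$ and $\rho=\rho_*$. In that case $r_\rho(G)=f_*(H)$ and $d_B\eqsim k$, so the right side of~\eqref{eq:data} is $O((k/N)^2)$. The event $\|\Delta\|>1/2$ has probability $e^{-\Omega(N)}$ and is negligible.

\emph{Part (b).} Condition on a sketch satisfying (E1). Then $d_B\lesssim d$, and $\rho\tr(\Lambda(G+\rho)^{-1})\lesssim d^{1-b}$ by~\eqref{eq:sums}. As (E2) implies $\|\Delta\|\le1/2$, the bound~\eqref{eq:data} applies and is of the required order.

It remains to replace $G$ by $H$. With $h'=H^{1/2}(H+\rho)^{-1}(\beta+\eta)$, the resolvent identity gives
\[
\big(r_\rho(G)-r_\rho(H)\big)(\beta+\eta)=\rho(G+\rho)^{-1}H^{1/2}(S^\top S-I)h'.
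\]
On (E1), its squared norm is at most $2\rho\|r_\rho(H)^{1/2}(S^\top S-I)h'\|^2$. The vector $h'$ is independent of $S$, so Lemma~\ref{lem:cov}(b) bounds the expectation by a constant times $(d/M)\,\rho\,\E\|h'\|^2$. Finally, by~\eqref{eq:sums},
\[
\rho\,\E\|h'\|^2=\sum_jr_\rho(\lambda_j)\big(1-r_\rho(\lambda_j)\big)(\Lambda_j+\rho_*)\lesssim d^{1-b}+d/N.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:crude}
If $b\le a$ and $|\delta(x)|\le T/(1+Tx)^2$ on $[0,1/(4\gamma)]$, then $\|B^\top\delta(\Sh)\widehat m\|_\Ev^2\lesssim D^{1-b}+D/N$.
\end{lemma}

\begin{proof}
Let $\rho=1/T$. On $\Ev$, (E2) gives $\|\delta(\Sh)\widehat m\|_\Sigma^2\le2\rho^2\,\widehat m^\top(\Sh+\rho)^{-3}\widehat m\le2\rho\|\widehat v_\rho\|^2$. Condition on a sketch satisfying (E1). Split $\widehat v_\rho=v'+v''$ into the ridge fits to $Z\beta$ and to $\epsilon$. Optimality of $v'$ gives $\rho\|v'\|^2\le\|Z(\beta-B^\top v)\|^2/N+\rho\|v\|^2$ for every $v$. Taking $v=(\Sigma+\rho)^{-1}B\beta$, we get
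\[
\rho\,\E\|v'\|^2\le\rho\tr\big(\Lambda(G+\rho)^{-1}\big)\lesssim D^{1-b}.
\]
Also, $\rho\,\E\|v''\|^2\le\rho_*\,\E\tr r_\rho(\Sh)\lesssim D/N$ by Lemma~\ref{lem:cov}(c).
\end{proof}

\section{Fluctuation error}

\begin{lemma}\label{lem:fluct}
We have $\|B^\top(v_L-\theta_L)\|_\Ev^2\lesssim\gamma\log N\cdot D^{1-a}$. If $b\le a$ and $D\ge k$, then
\[
\|B^\top(\vml-\bar\theta)\|_\Ev^2\lesssim\gamma\log N\cdot k^{1-a}+(\log N/N)^2.
\]
\end{lemma}

\begin{proof}
Fix a sketch and a dataset in $\Ev$, and put $Y=\|y\|^2/N$. Until the last step, expectations are over the indices. We have $\|\Sh\|\lesssim1$. For $s\in[0,T]$, (E2) gives $I+s\Sh\succeq(I+s\Sigma)/2$, and $(x+1/T)/(1+sx)\lesssim1/(1+s)$ on the spectrum of $\Sh$. So (E3) implies
\begin{equation}\label{eq:lev}
\max_n\,z_n^\top(\Sh+1/T)(I+s\Sh)^{-2}z_n\lesssim\kappa(1+s)^{1/a-2}.
\end{equation}
Let $e_t=y_{i_t}-\langle z_{i_t},v_{t-1}\rangle$ and $\zeta_t=e_tz_{i_t}-(\widehat m-\Sh v_{t-1})$. The $\zeta_t$ are martingale differences, $\E\|\zeta_t\|_A^2\le\E[e_t^2]\max_n\|z_n\|_A^2$ for every fixed $A\succeq0$, and
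\begin{equation}\label{eq:mart}
v_t-\theta_t=\sum_{s\le t}\gamma_s\prod_{s<i\le t}(I-\gamma_i\Sh)\,\zeta_s.
\end{equation}

\emph{The residuals stay bounded.} Gradient descent does not increase the training loss, so $\E e_{t+1}^2\le Y+\E\|v_t-\theta_t\|_{\Sh}^2$. Since $\prod_{s<i\le t}(1-\gamma_ix)\le1/(1+(T_t-T_s)x)$, equations~\eqref{eq:lev} and~\eqref{eq:mart} give
\[
\E\|v_t-\theta_t\|_{\Sh}^2\lesssim\gamma\kappa\,\max_{s\le t}\E e_s^2\cdot\sum_{s\le t}\gamma_s(1+T_t-T_s)^{1/a-2}\lesssim\gamma\kappa\max_{s\le t}\E e_s^2.
\]
The last step compares the sum with $\int_0^\infty(1+u)^{1/a-2}du<\infty$. As $\gamma\kappa$ is small, induction gives $\E e_t^2\le2Y$ for all $t$.

\emph{A single $\rho$.} By~\eqref{eq:mart}, $\bar v^\rho-\bar\theta^\rho=\sum_s\gamma_sA_s(\Sh)\zeta_s$, where $A_s(x)=\sum_{t\ge s}\omega_t^\rho\prod_{s<i\le t}(1-\gamma_ix)$. Put $\tau_s=T-T_s$ and $u_\rho=\min\{1/\rho,T\}$. The numbers $\omega_t^\rho/p_s^\rho$, $t\ge s$, are the weights associated with the stepsizes $\gamma_{s+1},\dots,\gamma_L$. Applying~\eqref{eq:g} to those stepsizes gives
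\[
0\le A_s(x)=\frac{p_s^\rho}{x+\rho}\Big(\rho+x\prod_{i>s}\frac{1-\gamma_ix}{1+\gamma_i\rho}\Big)\le\frac{p_s^\rho}{1+u_\rho x}+\frac1{1+\tau_sx}.
\]
By (E2) and~\eqref{eq:lev},
\[
\E\|\bar v^\rho-\bar\theta^\rho\|_\Sigma^2\lesssim Y\kappa\sum_s\gamma_s^2\Big[p_s^\rho(1+u_\rho)^{1/a-2}+(1+\tau_s)^{1/a-2}\Big].
\]
For the first part of the sum, $\sum_s\gamma_sp_s^\rho=g_\rho(0)\le u_\rho$. For the second, we claim that $\gamma_s\lesssim(\gamma/T)(1+\tau_s)$. Let $\ell=L/\log_2L\eqsim T/\gamma$. If $s\le L-\ell$, the next $\lfloor\ell\rfloor$ stepsizes are at least $\gamma_s/2$. Otherwise $\gamma_s\le4\gamma/L$. This proves the claim. The second part is therefore at most a constant times $(\gamma/T)\sum_s\gamma_s(1+\tau_s)^{1/a-1}\lesssim\gamma T^{1/a-1}$. Altogether,
\[
\E\|\bar v^\rho-\bar\theta^\rho\|_\Sigma^2\lesssim Y\gamma\kappa\big[T^{1/a-1}+\min\{\rho,1\}^{1-1/a}\big].
\]

\emph{Conclusion.} Now average over the data, using $\E Y\lesssim1$. Letting $\rho\to0$ proves the first claim. For the second, put $\alpha'=(a-1)/(2a)$. By Lemma~\ref{lem:known}(b), $\int\min\{\rho,1\}^{\alpha'}\Pi(d\rho)$ is $O(k^{(1-a)/2})$ if $\alpha'<\alpha$, and $O(\log N/N)$ otherwise. Minkowski's inequality and $T^{1/a-1}\le k^{1-a}$ finish the proof.
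\end{proof}

\section{Lower bounds}

\subsection{A lower bound for averages}

\begin{lemma}\label{lem:lower}
Let $\bar v$ be an average.
\begin{enumerate}
\item[(a)] Let $b<a$ and $k\le D'\le N$. If $\omega_t=0$ whenever $T_t^{1/a}>D'$, then $\Gap(\bar v)\gtrsim(k/N)(k/D')^{2b-1}$.
\item[(b)] If $b<a$ and $\bar v$ is a single iterate, then $\Gap(\bar v)\gtrsim k/N$.
\item[(c)] If $b>a$, then $\Gap(\bar v)\gtrsim k/N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define $F_j=\E[(B^\top\bar v)_j\eta_j]/\rho_*$ and $F_j^{\mathsf B}=\E[\bB_j\eta_j]/\rho_*$. Cauchy--Schwarz in each coordinate gives
\begin{equation}\label{eq:cs}
\Gap(\bar v)\ge\rho_*\sum_j(F_j-F_j^{\mathsf B})^2.
\end{equation}
Averaging over $\epsilon$ shows that $F_j^{\mathsf B}=\E[r_{\rho_*}(\Lambda^{1/2}C\Lambda^{1/2})]_{jj}$. By Lemma~\ref{lem:cov}(c), $F_j^{\mathsf B}\eqsim(k/j)^b$ for $j\ge k$.

Next we estimate $F_j$. The mean of $\bar v$ over the indices is $g(\Sh)\widehat m$, where
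\[
f(x):=xg(x)=\sum_t\omega_t\Big[1-\prod_{s\le t}(1-\widehat\gamma_sx)\Big].
\]
Let $\phi(x)=\sum_t\omega_tT_tx/(1+T_tx)$. On the spectrum of $\Sh$, we always have $0\le f\le2\phi$, and $f\ge\phi$ on $\Ev$.

Put $\Phi=\E[f(\Sh)\mid S]$. Flipping one coordinate of all the $z_n$ in an eigenbasis of $\Sigma$ preserves their law and the stepsizes. Hence $\Phi$ is diagonal in that basis, as in \citet{lin2025}. Averaging over $\epsilon$, and then using $\E[Z\mid S,ZB^\top]=ZB^\top\Sigma^{-1}B$, we obtain
\[
\rho_*^{-1}\E[B^\top\bar v\,\eta^\top\mid S]=\E[B^\top g(\Sh)BC\mid S]=B^\top\Phi\Sigma^{-1}B=O^\top\Phi O,\qquad O=\Sigma^{-1/2}B.
\]
Here $OO^\top=I$ and $O^\top\phi(\Sigma)O=\phi(G)$. The function $\phi\le1$ is a nonnegative combination of the $r_\rho$ with $\rho\ge1/T$. Apply Lemma~\ref{lem:cov}(c) to $(\Sigma,\Sh)$, using (E1) for its lower bound, and then to $(H,G)$. This gives, for a constant $c_1>0$,
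\begin{equation}\label{eq:sandwich}
c_1\phi(\lambda_j)-2\Prob(\Ev^c)\le F_j\le2\phi(\lambda_j).
\end{equation}
By~\eqref{eq:bad}, the term $\Prob(\Ev^c)$ is negligible compared with $F_j^{\mathsf B}$ for all $j\lesssim N$. Below, $Q$ is a sufficiently large constant.

(a) For $j\ge D'$ we have $\phi(\lambda_j)\eqsim j^{-a}\sum_t\omega_tT_t$. Hence $\phi(\lambda_j)/F_j^{\mathsf B}\eqsim R\,(j/D')^{b-a}$ for a number $R\ge0$ that does not depend on $j$. If $R$ exceeds a large constant, then $F_j\ge2F_j^{\mathsf B}$ on $[D',2D']$. Otherwise $F_j\le F_j^{\mathsf B}/2$ on $[QD',2QD']$. In both cases, \eqref{eq:cs} gives $\Gap(\bar v)\gtrsim D'(k/D')^{2b}/N$.

(b) Let $\bar v=v_t$. If $T_t^{1/a}\ge2Qk$, then on $[Qk,2Qk]$ we have $F_j\gtrsim1$ and $F_j^{\mathsf B}\lesssim Q^{-b}$, and~\eqref{eq:cs} gives the claim. Otherwise, apply (a) with $D'=2Qk$.

(c) The function $\phi$ is increasing and concave, with $\phi(0)=0$. So $\phi(\lambda_j)\eqsim\phi(k^{-a})$ on $[k,2k]$, and $\phi(\lambda_j)\gtrsim Q^{-a}\phi(k^{-a})$ on $[Qk,2Qk]$. If $\phi(k^{-a})$ is below a small constant, then $F_j\le F_j^{\mathsf B}/2$ on the first block. Otherwise $F_j\ge2F_j^{\mathsf B}$ on the second block, where $F_j^{\mathsf B}\eqsim Q^{-b}$ and $b>a$. Again~\eqref{eq:cs} gives the claim.
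\end{proof}

\subsection{Proof of Theorem~\ref{thm:info}}\label{app:info}

Let $\widehat\beta=B^\top v$ and $e=\widehat\beta-\bB$. We may assume that $\Gap=\E\|e\|^2$ is finite. Let $\mathcal I$ and $\mathcal J$ be the sets of integers in $[k,2k]$ and $[Qk,2Qk]$. The constant $Q>2$ is chosen so that $\lambda_l\le\lambda_i/2$ for all $i\in\mathcal I$ and $l\in\mathcal J$.

Put $u_j=\xi_j^\top y/N$. For $j\in\mathcal I\cup\mathcal J$, we have $\Lambda_j\eqsim1/N$ and
\[
\E u_j^2=(1+1/N)\Lambda_j+(\tr\Lambda+\sigma^2)/N\lesssim1/N.
\]
By Lemma~\ref{lem:known}(c), every fixed $L^p$ norm of $u_j$ and of $\beta_j$ is $O(N^{-1/2})$.

\paragraph{A transformation invisible to the learner.}
Fix $i\in\mathcal I$, $l\in\mathcal J$ and $\nu\in(0,1]$. Let $B_j\sim\mathcal N(0,\lambda_jI/M)$ be the $j$-th column of $B$. Consider the linear flow
\[
\dot\xi_i=\nu\xi_l,\quad\dot\xi_l=-\xi_i,\qquad\dot\beta_i=\beta_l,\quad\dot\beta_l=-\nu\beta_i,\qquad\dot B_i=B_l,\quad\dot B_l=-\nu B_i,
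\]
with all other variables fixed. It preserves $Z\beta$ and $ZB^\top$, and hence $y$, the $z_n$ and $v$. So $(\widehat\beta_i,\widehat\beta_l)$ moves in the same way as $(\beta_i,\beta_l)$, and $\dot u_l=-u_i$. For $\Psi=(\widehat\beta_i-\beta_i)u_l$, this gives
\[
\dot\Psi=(\widehat\beta_l-\beta_l)u_l-(\widehat\beta_i-\beta_i)u_i.
\]
The flow acts on finitely many Gaussian variables and preserves volume. Changing variables and differentiating at time zero gives $\E\dot\Psi=\E[\Psi\mathcal S_{il}]$, where
\[
\mathcal S_{il}=(\nu-1)\,\xi_i^\top\xi_l+M\Big(\frac1{\lambda_i}-\frac\nu{\lambda_l}\Big)B_i^\top B_l+c_{il}\beta_i\beta_l,\qquad c_{il}=\frac1{\Lambda_i}-\frac\nu{\Lambda_l}.
\]
No smoothness of the learner is needed. Along the flow, $\Psi$ is a combination of four fixed integrable variables with smooth coefficients. Moreover $\Psi\in L^{3/2}$, and the Gaussian density ratio is differentiable at time zero in $L^3$.

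The error $\beta-\bB$ is orthogonal to all functions of $(S,Z,y)$. Substituting $\widehat\beta-\beta=e-(\beta-\bB)$ into the identity, we obtain
\begin{equation}\label{eq:ward}
c_{il}\,\E\big[(\beta_i-\bB_i)\beta_i\beta_lu_l\big]=\E[e_iu_l\mathcal S_{il}]+\E[e_iu_i-e_lu_l].
\end{equation}
We use two choices of $\nu$.
\begin{itemize}
\item \emph{First choice:} $\nu=1$, and we set $n=M$. The first term of $\mathcal S_{il}$ vanishes.
\item \emph{Second choice, for $a\ne b$:} $\nu=\lambda_l/\lambda_i$, and we set $n=N$. The second term of $\mathcal S_{il}$ vanishes.
\end{itemize}
The number $\Lambda_ic_{il}$ equals $1-(\lambda_i/\lambda_l)^\alpha$ or $1-(\lambda_i/\lambda_l)^{\alpha-1}$, respectively. In either case $|c_{il}|\eqsim N$, with the same sign for all pairs, and $k\le n$. We now sum~\eqref{eq:ward} over $\mathcal I\times\mathcal J$.

\paragraph{The left side.}
We have $\beta_i-\beta_i^\circ=(1-f_*(\lambda_i))\beta_i-f_*(\lambda_i)\eta_i$. Also $\E[u_l\mid\beta]=\beta_l$ and $\E[\eta_iu_l\mid\beta]=0$. Therefore
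\[
\E\big[(\beta_i-\beta_i^\circ)\beta_i\beta_lu_l\big]=(1-f_*(\lambda_i))\Lambda_i\Lambda_l\eqsim N^{-2}.
\]
By Cauchy--Schwarz and Lemma~\ref{lem:seq}(a),
\[
\sum_{i,l}\big|\E[(\beta_i^\circ-\bB_i)\beta_i\beta_lu_l]\big|\lesssim k\cdot\sqrt k\cdot\frac kN\cdot N^{-3/2}=\frac{k^2}{N^2}\sqrt{\frac kN}.
\]
For $N\ge N_0$, the summed left side thus has absolute value $\gtrsim k^2/N$.

\paragraph{The right side.}
We claim that $\E(\sum_{l\in\mathcal J}u_l\mathcal S_{il})^2\lesssim kn/N$ for each $i\in\mathcal I$. We treat the three terms of $\mathcal S_{il}$ in turn.

By the triangle inequality, $\sum_lc_{il}\beta_i\beta_lu_l$ has second moment $O(k^2/N)$.

Under the first choice, the variables $M(1/\lambda_i-1/\lambda_l)B_i^\top B_l$, $l\in\mathcal J$, are centered, uncorrelated and independent of the $u_l$. Each has variance $O(M)$. Their contribution has second moment $O(kM/N)$.

Under the second choice, we must bound $\sum_lh_lu_l\,\xi_i^\top\xi_l$ for constants $|h_l|\le1$. Write $u_l=u_l'+\beta_i\xi_i^\top\xi_l/N$, where $u_l'=\xi_l^\top(y-\xi_i\beta_i)/N$ obeys the same moment bounds as $u_l$. Let $Z_{\mathcal J}$ be the matrix with columns $\xi_l$, $l\in\mathcal J$. The vector $\xi_i$ is independent of $\sum_lh_lu_l'\xi_l$, so the part containing $u_l'$ has second moment
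\[
\E\Big\|\sum_lh_lu_l'\xi_l\Big\|^2\le\E\Big[\|Z_{\mathcal J}\|^2\sum_l(u_l')^2\Big]\lesssim k.
\]
Here we used Cauchy--Schwarz and $\E\|Z_{\mathcal J}\|^4\lesssim N^2$. The remaining part is bounded by $|\beta_i|\sum_l(\xi_i^\top\xi_l)^2/N$, which has second moment $O(k^2/N)$. This proves the claim.

By the claim and Cauchy--Schwarz, the summed right side of~\eqref{eq:ward} has absolute value at most a constant times
\[
\sqrt{\Gap}\cdot k\sqrt{n/N}+k\sqrt{\Gap}\cdot\sqrt{k/N}\lesssim k\sqrt{\Gap\cdot n/N}.
\]
Comparing the two sides gives $\Gap\gtrsim k^2/(Nn)$. The two choices of $\nu$ prove the theorem. \qed

\section{Auxiliary lemmas}

\begin{lemma}[Known facts]\label{lem:known}
\leavevmode
\begin{enumerate}
\item[(a)] \citep[Lemma~G.4]{lin2024} If $\lambda_j\eqsim j^{-a}$ with $a>1$, then with probability at least $1-e^{-\Omega(M)}$ we have $\mu_j(SHS^\top)\eqsim j^{-a}$ for all $j\le M$.
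\item[(b)] For $\alpha\le1$, $f_*=\int r_\rho\,\Pi(d\rho)$. For all $t>0$, $\Pi(\rho\le t)\lesssim(k^at)^\alpha$ and $\Pi(\rho\ge t)\lesssim(k^at)^{-\alpha}$.
\item[(c)] \citep[Chapter~5]{janson1997} A polynomial $X$ of degree $m$ in jointly Gaussian variables, or an $L^2$ limit of such polynomials, satisfies $\|X\|_{L^p}\le(p-1)^{m/2}\|X\|_{L^2}$ for $p\ge2$.
\end{enumerate}
\end{lemma}

The identity in (b) is a rescaling of $1/(1+x^\alpha)=\E[U/(x+U)]$, the scalar case of the resolvent formula of \citet{kato1960}. The tail bounds hold because the denominator in~\eqref{eq:density} is of order $\max\{1,u^{2\alpha}\}$. The case $\alpha=1$ is immediate.

\begin{lemma}[Gaussian sample covariances]\label{lem:cov}
Let $A\succeq0$ have finite trace. Let $C_n$ be the sample second moment of $n$ independent standard Gaussian vectors, and put $\widehat A=A^{1/2}C_nA^{1/2}$. For $\rho>0$, let $d=\tr r_\rho(A)$ and $\Delta=(A+\rho)^{-1/2}(\widehat A-A)(A+\rho)^{-1/2}$. There is an absolute constant $c_0\in(0,1/8]$ such that the following hold.
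\begin{enumerate}
\item[(a)] If $d\le c_0n$, then $\Prob(\|\Delta\|>1/2)\le3e^{-\Omega(n)}$ and $\E\|\Delta\|^4\lesssim(d/n)^2$.
\item[(b)] For fixed $W$ and $h$, $\E\|W(C_n-I)h\|^2\le2\|W\|_F^2\|h\|^2/n$.
\item[(c)] $\E r_\rho(\widehat A)\preceq r_\rho(A)$. If $d\le c_0n$, then also $\E r_\rho(\widehat A)\succeq r_\rho(A)/64$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) \citet{kl2017} show that the sample covariance of $n$ draws from $\mathcal N(0,P)$ satisfies the following. For $t\ge1$, with probability at least $1-e^{-t}$, its error in operator norm is at most an absolute constant times
\[
\|P\|\max\{\sqrt{\mathbf r/n},\ \mathbf r/n,\ \sqrt{t/n},\ t/n\},\qquad \mathbf r=\tr P/\|P\|.
\]
Apply this with $P=r_\rho(A)$, for which $\|P\|\le\min\{1,d\}$. Taking $t$ to be a small multiple of $n$ gives the first claim. Integrating over $t$ gives the second.

(b) By Wick's formula, the left side equals $(\|W\|_F^2\|h\|^2+\|Wh\|^2)/n$.

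(c) The upper bound is Jensen's inequality for the operator concave function $r_\rho$. By sign symmetry, $\E r_\rho(\widehat A)$ is diagonal in an eigenbasis of $A$, so it remains to bound its diagonal from below. Let $\mu_j=\mu_j(A)$, let $\xi_j\in\R^n$ collect the $j$-th coordinates of the Gaussian vectors, and put $K_j=\sum_{i\ne j}\mu_i\xi_i\xi_i^\top/n$. The Sherman--Morrison formula gives
\[
r_\rho(\widehat A)_{jj}=\frac{q}{1+q},\qquad q=\frac{\mu_j}{n}\,\xi_j^\top(K_j+\rho)^{-1}\xi_j.
\]
The expected number of eigenvalues of $K_j$ above $\rho$ is at most $2\,\E\tr r_\rho(\widehat A)\le2d\le n/4$. With probability at least $1/2$, there are therefore at most $n/2$ of them. In that case $q$ is at least $\mu_j/(2\rho n)$ times a $\chi^2$ variable with at least $n/2$ degrees of freedom. That variable exceeds $n/8$ with probability at least $1/2$. Hence $q\ge\mu_j/(16\rho)$ with probability at least $1/4$, and $\E r_\rho(\widehat A)_{jj}\ge r_\rho(\mu_j)/64$.
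\end{proof}

\end{document}
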